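# Exact rates of strong approximation for set-indexed empirical processes, attained by a Kiefer process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the empirical process of $n$ independent observations with a bounded density on $[0,1]^d$, $d\ge2$, indexed by a class of sets satisfying the uniform Minkowski condition. Put $a_n=n^{-1/(2d)}\sqrt{\log n}$ for a suitably measurable Vapnik–Červonenkis class, and $a_n=n^{-(1-\zeta)/(2d)}$ for a class with bracketing entropy $O(\varepsilon^{-\zeta})$, $0<\zeta<1$. For the uniform law, Massart (1989) obtained approximation by Brownian bridges at rate $a_n\log n$, and by a Kiefer process at a rate slower by a power of $n$. We construct one Kiefer process which attains the rate $a_n$. For balls, and other semialgebraic classes of bounded complexity, this holds for every law on $\mathbb R^d$.

For a bounded density which is also bounded below on some ball, we prove that no coupling improves on $a_n$ for Euclidean balls, for star-shaped sets with smooth boundaries, or for planar convex sets. The exact rate is then $n^{-1/(2d)}\sqrt{\log n}$ for balls, which closes the gap between the bounds of Beck and Rio, and $n^{-1/8}$ for planar convex sets.

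## 1. Introduction

*Definitions and notation.* Fix $d\ge2$. Let $x_1,x_2,\dots$ be independent with law $P$ on $\mathbb R^d$, on a probability space which also carries a uniform variable independent of them. Write
$$P_n=n^{-1}\sum_{i\le n}\delta_{x_i},\qquad Z_n=\sqrt n(P_n-P).$$
We denote by $\mu$ the Lebesgue measure on $[0,1]^d$, by $\Pr^*$ outer probability, and by $\|\cdot\|_{\mathscr S}$ the supremum norm over a class $\mathscr S$ of Borel sets. We put $Lx=\log\max(x,e)$. The positive constants $c,C$ may change from line to line.

A *Brownian bridge* on $\mathscr S$ is a centered Gaussian process with covariance $P(S\cap S')-P(S)P(S')$. It is *regular* if its paths are almost surely uniformly continuous for the pseudometric $\operatorname{Var}_P(1_S-1_{S'})^{1/2}$. The partial sums of independent regular bridges form a *Kiefer process*.

We use the entropy assumptions of Massart (1989).

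- $H(0)$: $\mathscr S$ is a Vapnik–Červonenkis (VČ) class, and it can be parametrized by a Suslin space so that the indicators are jointly measurable in the point and the parameter.
- $H(\zeta)$, $0<\zeta<1$: for $0<\varepsilon\le1$, $\mathscr S$ is covered by at most $\exp(K\varepsilon^{-\zeta})$ brackets $\{S:S^-\subset S\subset S^+\}$ with $P(S^+\setminus S^-)\le\varepsilon$.

The *uniform Minkowski condition* (UM) requires $\mu((\partial S)^\varepsilon)\le K\varepsilon$ for $S\in\mathscr S$ and $0<\varepsilon\le 1$, where $A^\varepsilon$ is the $\varepsilon$-neighborhood of $A$. We set
$$a_n=n^{-1/(2d)}\sqrt{Ln}\quad\text{if }\zeta=0,\qquad a_n=n^{-(1-\zeta)/(2d)}\quad\text{if }\zeta>0 .$$

*Earlier work.* The subject goes back to the dyadic construction of Komlós, Major and Tusnády (KMT) (1975).

**1.1. A fixed sample size.** For $P=\mu$, under UM and $H(\zeta)$, Theorem 1 of Massart (1989) gives for each $n$ a bridge $Z^{(n)}$ with
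$$\Pr{}^*\big(\|Z_n-Z^{(n)}\|_{\mathscr S}\ge a_n(t+CLn)\big)\le Ce^{-ct}.\tag{1.1}$$
The resulting rate is $a_nLn$. Rio (1994) reduced it to $a_n$ when $\zeta=0$, and treated VČ classes of functions of bounded variation. Koltchinskii (1994) gave general bounds in terms of Haar approximation. Cattaneo and Yu (2024) extended Rio's theorem under uniform entropy conditions, for laws which can be reduced to $\mu$ by a diffeomorphism.

**1.2. Kiefer processes.** Under the assumptions of (1.1), Massart's Theorem 2 gives the rate $n^{-(1-\zeta)/(2d+2)}$ up to logarithms. When $d=2$ and $\zeta>0$ it gives only $n^{-(1-\zeta)/(6+2\zeta)}$. We know of no better published result under these assumptions. For quadrants, faster rates are due to Dedecker, Merlevède and Rio (2014).

**1.3. Lower bounds.** For Euclidean balls and $P=\mu$, the lower bound $n^{-1/(2d)}$ is due to Beck (1985). It differs from Rio's upper bound by $\sqrt{Ln}$. For smoothed set-indexed partial sums, Rio (1993) proved an optimality result for sets with smooth boundaries. Huang, Lin, Wang and Pang (2026) give lower bounds for classes of smooth functions and for distribution functions.

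*Statement of results.* We work under either of two geometric conditions.

- **(G1)** $P\le K\mu$, and $\mathscr S$ satisfies UM and $H(\zeta)$ for some $0\le\zeta<1$.
- **(G2)** $P$ is arbitrary, $\mathscr S$ satisfies $H(0)$, and any $m\ge1$ members of $\mathscr S$ divide $\mathbb R^d$ into at most $Km^d$ nonempty atoms. In this case $\zeta=0$.

Condition (G1) contains Massart's setting. Condition (G2) holds for sets defined by a bounded number of polynomial inequalities of bounded degree, such as balls, ellipsoids and half-spaces [see Matoušek (1999), Chapter 5].

**THEOREM 1 (Kiefer approximation).** *Assume (G1) or (G2). There are independent regular Brownian bridges $B_1,B_2,\dots$ on $\mathscr S$ such that, for all $n\ge1$ and $t>0$,*
$$\Pr{}^*\left(\max_{k\le n}\frac1{\sqrt n}\Big\|\sum_{i\le k}(\delta_{x_i}-P-B_i)\Big\|_{\mathscr S}>C\Big(a_n+\frac{\sqrt t}{n^{1/(2d)}}+\frac{(Ln)^3t}{\sqrt n}\Big)\right)\le e^{-t}.$$
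*The constant $C$ depends only on $d$, $K$, $\zeta$ and, when $\zeta=0$, the VČ dimension.*

Taking $Z^{(n)}=n^{-1/2}\sum_{i\le n}B_i$ gives (1.1) with $CLn$ replaced by $C$. Taking $t=2Ln$ gives the following.

**COROLLARY 1.** *Under (G1) or (G2), $\|Z_n-n^{-1/2}\sum_{i\le n}B_i\|_{\mathscr S}=O(a_n)$ almost surely.*

For the converse we consider three classes.

1. The closed Euclidean balls, with $\zeta=0$.
2. For $\alpha>d-1$ and $0<\kappa\le1/2$, the class $\mathscr R(\alpha,\kappa)$ of subsets of $[0,1]^d$ of the form
$$\{z+s\omega:\ |\omega|=1,\ 0\le s\le r(1+\varphi(\omega))\},$$
where $r>0$ and $\varphi$ has $C^\alpha$ norm at most $\kappa$ on the sphere. Here $\zeta=(d-1)/\alpha$.
3. For $d=2$, the closed convex subsets of the square, with $\zeta=1/2$.

When $P\le K\mu$, each satisfies UM and $H(\zeta)$ [see Dudley (1974, 1999) and the examples in Massart (1989)].

**THEOREM 2 (Lower bounds).** *Suppose that $P\le K\mu$ and that the density of $P$ is bounded below by a positive constant on some ball. Let $\mathscr S$ be one of the three classes above. There are $c,C>0$ such that, for every $n$ and every regular Brownian bridge $B$ defined on the same space as the observations,*
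$$\Pr{}^*\big(\|Z_n-B\|_{\mathscr S}\le ca_n\big)\le C\exp(-cn^{1/3}).$$

The two theorems and the Borel–Cantelli lemma determine the rate.

**COROLLARY 2.** *Under the assumptions of Theorem 2, the bridges of Theorem 1 satisfy, almost surely for all large $n$,*
$$ca_n\le\Big\|Z_n-n^{-1/2}\sum_{i\le n}B_i\Big\|_{\mathscr S}\le Ca_n .$$
*The lower bound also holds with any other sequence of regular bridges in place of the normalized sums.*

COMMENTS. (a) For $P=\mu$, the almost sure rates compare as follows.

| | Balls | Planar convex sets |
|---|---|---|
| Massart, one bridge for each $n$ | $n^{-1/(2d)}(Ln)^{3/2}$ | $n^{-1/8}Ln$ |
| Massart, Kiefer process | $n^{-1/(2d+2)}(Ln)^2$ | $n^{-1/14}(Ln)^{3/2}$ |
| Rio, one bridge for each $n$ | $n^{-1/(2d)}(Ln)^{1/2}$ | |
| Beck, lower bound | $n^{-1/(2d)}$ | |
| Exact rate, for both problems | $n^{-1/(2d)}(Ln)^{1/2}$ | $n^{-1/8}$ |

(b) For one fixed $n$ and $P=\mu$, the upper rate $a_n$ is Rio's when $\zeta=0$. When $\zeta>0$ it can be derived by chaining from his inequality for a single function. What Theorem 1 adds is the Kiefer structure, which gains a power of $n$ over 1.2, and the wider range of laws.

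(c) Theorem 2 shows that $a_n$ cannot be improved in Theorem 1 for any $d\ge2$ and any $\zeta\in[0,1)$. It does not say that $a_n$ is optimal for each individual class. Quadrants, for example, can do better.

Sections 2–4 prove Theorem 1. Section 5 proves Theorem 2 and can be read independently.

## 2. Finite classes and reduction to the unit interval

In this section (G1) or (G2) holds and $n=2^N$. Put $H_l=l+1$ if $\zeta=0$, and $H_l=2^{l\zeta}$ otherwise. For each $l\ge0$ there is a map $\pi_l$ from $\mathscr S$ onto a finite subclass $\mathscr S_l$ with
$$P(S\triangle\pi_lS)\le2^{-l},\qquad\log|\mathscr S_l|\le CH_l.\tag{2.1}$$
For $\zeta=0$ this is the entropy bound of Dudley (1978), which is uniform in $P$. For $\zeta>0$, assign to each $S$ a bracket of size $2^{-l}$, and choose one member of $\mathscr S$ in each bracket used.

Set
$$l_0=\lceil N/d\rceil,\qquad r_n(t)=\sqrt n\,a_n+n^{(d-1)/(2d)}\sqrt t+(Ln)^2t.$$
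Since $1+\zeta<d$, we have $Ln\le CH_{l_0}$ and
$$n^{(d-1)/(2d)}\sqrt{H_{l_0}}+(Ln)^2H_{l_0}+n^{\zeta/(1+\zeta)}\le C\sqrt n\,a_n.\tag{2.2}$$

**LEMMA 1 (Oscillations).** *Let $\xi_1,\dots,\xi_n$ be either the processes $\delta_{x_i}-P$ or independent regular bridges. For $t>0$,*
$$\Pr{}^*\Big(\max_{k\le n}\Big\|\sum_{i\le k}(\xi_i-\xi_i\circ\pi_{l_0})\Big\|_{\mathscr S}>Cr_n(t)\Big)\le Ce^{-t}.$$

PROOF. Put $y_l=t+C'H_l$ with $C'$ large. Apply Bernstein's inequality and a union bound over $k$, $l>l_0$ and the pairs $(\pi_lS,\pi_{l-1}S)$. Outside an event of probability $Ce^{-t}$,
$$\Big|\sum_{i\le k}\big(\xi_i(\pi_lS)-\xi_i(\pi_{l-1}S)\big)\Big|\le C\big(\sqrt{n2^{-l}y_l}+y_l\big)$$
for all such $k,l,S$. For bridges the term $y_l$ can be omitted. As $\zeta<1$, we have $\sum_{l>l_0}\sqrt{n2^{-l}y_l}\le Cr_n(t)$. Continuity of the paths then settles the Gaussian case.

In the empirical case we stop at $l_1=\lceil N/(1+\zeta)\rceil$. By (2.2),
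$$n2^{-l_1}+\sum_{l_0\le l\le l_1}y_l\le C\big(tLn+(Ln)^2+n^{\zeta/(1+\zeta)}\big)\le Cr_n(t).$$
The remaining increment is at most $n(P_n+P)(S\triangle\pi_{l_1}S)$ for every $k$. It suffices to show that, outside probability $Ce^{-t}$, this is at most $C(n2^{-l_1}+y_{l_1})$ for all $S$.

For $\zeta>0$, apply Bernstein's inequality to the sets $S^+\setminus S^-$ of the brackets. For $\zeta=0$, use the relative deviation inequality of Vapnik and Červonenkis [see Boucheron, Bousquet and Lugosi (2005), Theorem 5.1]. If a suitably measurable class has at most $m$ traces on any $2n$ points, it implies that, with probability at least $1-e^{-t}$, all its members $A$ satisfy
$$nP_n(A)\le2nP(A)+4(\log(4m)+t).$$
For the class $\{S\triangle S':S\in\mathscr S,\ S'\in\mathscr S_{l_1}\}$, Sauer's lemma gives $\log m\le CLn$. ∎

Let $\mathcal D_j$ be the family of dyadic subintervals of $[0,1)$ of length $2^{-j}$. Let $E_j$ be the operator which averages over each of them.

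**LEMMA 2 (Coding).** *For every finite $\mathscr C\subset\mathscr S$ and every $N$, there is a Borel map $\phi:[0,1)\to\mathbb R^d$ carrying Lebesgue measure to $P$ such that each $f=1_S\circ\phi$, $S\in\mathscr C$, satisfies*
$$\|f-E_jf\|_2^2\le C2^{-j/d},\qquad0\le j\le N.$$
*Here $C$ depends only on $d$ and $K$.*

PROOF. Every Borel law on $\mathbb R^d$ is an image of Lebesgue measure. So, given a finite ordered Borel partition, we can carry Lebesgue measure to $P$ by a map sending consecutive intervals into the successive cells of positive probability.

*Case (G1).* Use the half-open dyadic cubes of side $2^{-N}$, ordered so that each larger dyadic cube consists of consecutive cells. The preimage of every dyadic cube of side at least $2^{-N}$ is then an interval.

Call a cube *mixed* if it meets both $S$ and its complement. A mixed cube meets $\partial S$, so by UM there are at most $C2^{i(d-1)}$ mixed cubes of side $2^{-i}$. Let $l=\lfloor j/d\rfloor$, and let $S'$ be the union of the cubes of side $2^{-l}$ contained in $S$. Then $P(S\setminus S')\le C2^{-l}$.

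A maximal dyadic cube of $S'$ is either the unit cube or a child of a mixed cube. Hence $f'=1_{S'}\circ\phi$ is the indicator of a union of at most $C2^{l(d-1)}$ intervals. It follows that
$$\|f-E_jf\|_2^2\le2\|f-f'\|_2^2+2\|f'-E_jf'\|_2^2\le C\big(2^{-l}+2^{l(d-1)-j}\big)\le C2^{-j/d}.$$

*Case (G2).* We use the matching theorem of Chazelle and Welzl (1989) [see Matoušek (1999), Theorem 5.17]. Suppose that any $m$ sets of a system create at most $Km^d$ atoms. Then a ground set of even cardinality $p$ can be split into pairs so that each set separates at most $C(d,K)p^{1-1/d}$ pairs.

Let $\phi_0$ be a map as above for the $q$ atoms of $\mathscr C$. Choose $M\ge N$ with $q2^{-M}\le2^{-N}$. Say that $S$ *contains* an interval of $\mathcal D_M$ if it contains the image under $\phi_0$ of its left endpoint. Start with $X_M=\mathcal D_M$. Apply the matching theorem to $X_j$, and form $X_{j-1}$ by keeping one element of each pair.

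This defines a complete binary tree with leaves $\mathcal D_M$, whose nodes of depth $j$ are labelled by $X_j$. Permute the intervals of $\mathcal D_M$ so that this tree becomes the dyadic tree, and let $\phi$ be the corresponding rearrangement of $\phi_0$.

On each $J\in\mathcal D_j$, let $f_j$ equal $1$ if $S$ contains the label of $J$, and $0$ otherwise. Then
$$\|f-f_M\|_1\le q2^{-M},\qquad\|f_j-f_{j-1}\|_1\le C2^{j(1-1/d)}2^{-j}.$$
Therefore $\|f-E_jf\|_2^2\le\|f-f_j\|_2^2=\|f-f_j\|_1\le C2^{-j/d}$ for $j\le N$. ∎

Matoušek, Welzl and Wernisch (1993) used the same matchings to bound discrepancy.

*The idea of the construction.* The observations which enter a dyadic interval $J$ make a sequence of fair choices between its two halves. The KMT theorem couples this sequence with a Gaussian random walk. That walk advances only when an observation enters $J$, whereas a Kiefer process needs a deterministic clock. Simply exchanging the two clocks would cost about $(n|J|)^{1/4}$. We rotate the Gaussian increments instead. The rotation preserves their law and reduces the cost to a logarithm of $n|J|$.

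## 3. A sequential KMT-type inequality

Constants in this section are absolute. For $f\in L^2[0,1)$ put
$$V_N(f)=\sum_{j=0}^N(N-j+1)\,2^{j/2}\|f-E_jf\|_2.$$

**THEOREM 3.** *Let $n=2^N$. On a suitable space there are independent uniform variables $U_1,\dots,U_n$, and independent centered Gaussian processes $G_1,\dots,G_n$ on $L^2[0,1)$ with covariance $\int ff'-\int f\int f'$, with the following property. For each Borel $f:[0,1)\to[0,1]$, each $k\le n$ and each $x\ge1$,*
$$\Pr\Big(\Big|\sum_{i\le k}\Big(f(U_i)-\int f-G_i(f)\Big)\Big|>C\big(V_N(f)\sqrt x+(N+1)^2x\big)\Big)\le Cne^{-x}.$$

COMMENT. The expansion of the error in the Haar basis follows Massart (1989), Rio (1994) and Koltchinskii (1994). Dyadic splitting in both time and space underlies the Kiefer construction of KMT (1975); see also Castelle and Laurent-Bonvalot (1998). Here the splitting in time is carried out on Gaussian variables alone, in Lemma 4.

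*Three lemmas.* The first is Theorem 1 of KMT (1976) for fair signs.

**LEMMA 3.** *A sequence $(\epsilon_l)$ of independent fair signs and a sequence $(Y_l)$ of independent standard normal variables can be coupled so that $R_m=\sum_{l\le m}(\epsilon_l-Y_l)$ satisfies $\Pr(|R_m|>CLm+x)\le Ce^{-cx}$ for all $m\ge0$ and $x>0$.*

Since $R_m$ is centered, it follows that
$$\mathbb Ee^{sR_m}\le\exp\big(Cs^2(Lm)^2\big)\qquad\text{for }|s|\le c/Lm.\tag{3.1}$$

A *block* is a set $\{m2^i+1,\dots,(m+1)2^i\}\subset[n]$, where $[k]=\{1,\dots,k\}$. Let $\mathcal I_k$ consist of the blocks containing $k$ and their halves. It has at most two blocks of each length, and $[k]$ is a disjoint union of some of them.

**LEMMA 4 (Change of clock).** *Let $A\subset[n]$ and $p>0$. For each block $I$ put $\eta_I=\big|\sqrt{|A\cap I|}-\sqrt{p|I|}\big|$. There is an orthogonal $n\times n$ matrix $O$ such that, in Euclidean norm,*
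$$\big\|O1_{A\cap[k]}-\sqrt p\,1_{[k]}\big\|\le9\sum_{I\in\mathcal I_k}\eta_I\qquad\text{for every }k\le n.$$

PROOF. For a block $I$ with halves $I',I''$, choose a unit vector $(c_I,s_I)$ such that
$$\big(\sqrt{|A\cap I'|},\sqrt{|A\cap I''|}\big)=\sqrt{|A\cap I|}\,(c_I,s_I).$$
Starting from $u_{\{i\}}=1_{\{i\}}$, define
$$u_I=c_Iu_{I'}+s_Iu_{I''},\qquad w_I=s_Iu_{I'}-c_Iu_{I''}.$$
By induction, $1_{A\cap I}=\sqrt{|A\cap I|}\,u_I$, and $u_{[n]}$ together with the $w_I$ is an orthonormal basis.

Let $\bar u_I=|I|^{-1/2}1_I$ and $\bar w_I$ be the vectors obtained when all $c_I$ and $s_I$ equal $2^{-1/2}$. Define $O$ by $Ou_{[n]}=\bar u_{[n]}$ and $Ow_I=\bar w_I$. Put $e_I=\sqrt{p|I|}\,\|Ou_I-\bar u_I\|$.

Since $u_{I'}=c_Iu_I+s_Iw_I$,
$$Ou_{I'}-\bar u_{I'}=2^{-1/2}(Ou_I-\bar u_I)+(c_I-2^{-1/2})Ou_I+(s_I-2^{-1/2})Ow_I .$$
A similar identity follows from $u_{I''}=s_Iu_I-c_Iw_I$. The triangle inequality gives
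$$\sqrt{p|I|}\,\big\|(c_I,s_I)-(2^{-1/2},2^{-1/2})\big\|\le\eta_I+\eta_{I'}+\eta_{I''}.$$
Hence
$$\max(e_{I'},e_{I''})\le\tfrac12e_I+\eta_I+\eta_{I'}+\eta_{I''}.$$
As $e_{[n]}=0$, summing over the blocks containing $k$ gives $\sum_{\mathcal I_k}e_I\le8\sum_{\mathcal I_k}\eta_I$. Finally, $\|O1_{A\cap I}-\sqrt p\,1_I\|\le\eta_I+e_I$. Add these inequalities over a partition of $[k]$ into members of $\mathcal I_k$. ∎

**LEMMA 5.** *Among $m\ge1$ independent uniform points, let $M_J$ be the number falling in $J\in\mathcal D_j$. Put $\tau=m2^{-j}$. If $|\gamma_J|\le1$ for all $J$, then*
$$\Pr\Big(\sum_J\gamma_J^2\big(\sqrt{M_J}-\sqrt\tau\big)^2>4\min(1,\tau)\sum_J\gamma_J^2+2x\Big)\le e\sqrt m\,e^{-x}.$$

PROOF. Let $M$ be Poisson with mean $\tau$, and put $\eta=|\sqrt M-\sqrt\tau|$. We have $y\log(y/\tau)-y+\tau\ge(\sqrt y-\sqrt\tau)^2$. Chernoff's bound therefore gives $\Pr(\eta^2\ge s)\le2e^{-s}$, so $\mathbb Ee^{\eta^2/2}\le3$. The inequality $\eta^2\le M+\tau$ also gives $\mathbb Ee^{\eta^2/2}\le e^{2\tau}$. By Jensen's inequality,
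$$\log\mathbb Ee^{\gamma^2\eta^2/2}\le2\gamma^2\min(1,\tau)\qquad\text{for }|\gamma|\le1 .$$
For independent Poisson counts, the event in the lemma thus has probability at most $e^{-x}$. Condition on their sum being $m$, which has probability at least $1/(e\sqrt m)$. ∎

PROOF OF THEOREM 3. Attach to each dyadic interval $J$ an independent copy $(\epsilon^J,Y^J,R^J)$ of the coupling of Lemma 3. Let $\mathcal F_j$ be generated by the copies with $|J|>2^{-j}$.

*The observations.* Put $A_{[0,1)}=[n]$. Given $A_J=\{i_1<i_2<\cdots\}$, send $i_l$ to the left half of $J$ if $\epsilon^J_l=1$, and to the right half otherwise. Let $U_i$ be the number whose binary digits record the moves of $i$.

For $J\in\mathcal D_j$ the set $A_J$ is $\mathcal F_j$-measurable. Given $\mathcal F_j$, the next $n$ digits are independent and fair. So the $U_i$ are independent and uniform, and $A_J=\{i:U_i\in J\}$ almost surely.

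*The Gaussian processes.* Rearrange $Y^J_1,\dots,Y^J_n$ into a vector $\xi^J$ by placing $Y^J_l$ at position $i_l$ for $l\le|A_J|$, and filling the other positions in order. Let $O^J$ be the matrix of Lemma 4 for $A=A_J$ and $p=|J|$. Put $g^J=O^J\xi^J$.

Given $\mathcal F_j$, the vectors $g^J$, $J\in\mathcal D_j$, are independent and standard Gaussian. They are also $\mathcal F_{j+1}$-measurable. Hence all the variables $g_i^J$ are independent and standard normal. Let $h_J$ equal $1$ on the left half of $J$, $-1$ on the right half, and $0$ elsewhere. The processes
$$G_i(f)=\sum_Jg_i^J\,|J|^{-1/2}\int fh_J$$
then have the required joint law.

*Decomposition of the error.* Fix $f$ and $k$. Write
$$E_Nf=\int f+\sum_{j<N}\sum_{J\in\mathcal D_j}\gamma_Jh_J .$$
Here $|\gamma_J|\le1$, and
$$\Gamma_j:=\Big(\sum_{J\in\mathcal D_j}\gamma_J^2\Big)^{1/2}\le2^{j/2}\|f-E_jf\|_2 .$$
With $m_J=|A_J\cap[k]|$, the construction gives the identity
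$$\sum_{i\le k}\big(h_J(U_i)-G_i(h_J)\big)=R^J_{m_J}+\big\langle O^J1_{A_J\cap[k]}-|J|^{1/2}1_{[k]},\ g^J\big\rangle.\tag{3.2}$$
Multiply by $\gamma_J$ and sum over $J\in\mathcal D_j$. Denote the two resulting sums on the right by $T_j$ and $T_j'$.

*Control of the conditional variances.* Put $\eta_{I,J}=\big|\sqrt{|A_J\cap I|}-\sqrt{|I||J|}\big|$ and
$$\sigma_j=\sum_{I\in\mathcal I_k}\Big(\sum_{J\in\mathcal D_j}\gamma_J^2\eta_{I,J}^2\Big)^{1/2}.$$
This variable is $\mathcal F_j$-measurable. Apply Lemma 5 to each $I\in\mathcal I_k$, and note that $\sum_{I\in\mathcal I_k}\min(1,|I|2^{-j})^{1/2}\le C(N-j+1)$. Outside probability $C(N+1)\sqrt n\,e^{-x}$,
$$\sigma_j\le C\big((N-j+1)\Gamma_j+(N+1)\sqrt x\big).\tag{3.3}$$

*Control of $T_j'$.* Given $\mathcal F_j$, this sum is centered Gaussian. By Lemma 4 and Minkowski's inequality, its standard deviation is at most $9\sigma_j$. Thus $|T_j'|\le C\sigma_j\sqrt x$ outside probability $2e^{-x}$.

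*Control of $T_j$.* Given $\mathcal F_j$, its terms are independent. We have $Lm_J\le N+1$. Since $\sqrt{m_J}\le2^{(N-j)/2}+\eta_{[n],J}$, we also have $Lm_J\le C(N-j+1+\eta_{[n],J})$. By (3.1) and Chernoff's bound, outside probability $2e^{-x}$,
$$|T_j|\le C\big((N-j+1)\Gamma_j+\sigma_j\big)\sqrt x+C(N+1)x.$$

*Conclusion.* By (3.3), level $j$ contributes at most $C\big((N-j+1)\Gamma_j\sqrt x+(N+1)x\big)$. By Bernstein's inequality and the Gaussian tail bound, the remainder $f-E_Nf$ contributes at most $C\big(2^{N/2}\|f-E_Nf\|_2\sqrt x+x\big)$ outside probability $4e^{-x}$. Summing these bounds proves the theorem, since $(N+1)^2\sqrt n\le Cn$. ∎

## 4. Strong approximation by a Kiefer process

PROOF OF THEOREM 1. By (2.1), $\sum_l(2^{-l}\log|\mathscr S_l|)^{1/2}<\infty$. Dudley's entropy theorem therefore provides regular bridges [see Dudley (1999)]. They take values in a separable Banach space, namely the uniformly continuous functions on the totally bounded class $\mathscr S$.

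*One block of $n=2^N$ observations.* Take $\phi$ from Lemma 2 with $\mathscr C=\mathscr S_{l_0}$, and take $U_i,G_i$ from Theorem 3. Put
$$x_i=\phi(U_i),\qquad B_i(S)=G_i(1_S\circ\phi)\quad\text{for }S\in\mathscr S_{l_0}.$$
Two laws on products of Polish spaces can be glued along a common marginal [Berkes and Philipp (1979), Lemma A1]. We may therefore extend $B_1,\dots,B_n$ to independent regular bridges on $\mathscr S$.

For $S\in\mathscr S_{l_0}$, Lemma 2 gives
$$V_N(1_S\circ\phi)\le C\sum_{j\le N}(N-j+1)2^{j(d-1)/(2d)}\le Cn^{(d-1)/(2d)}.$$
No logarithm is lost here, because the weight $N-j+1$ is small on the levels which dominate the sum.

Apply Theorem 3 with $x=t+C'H_{l_0}$, and take a union bound over $k\le n$ and $S\in\mathscr S_{l_0}$. Together with (2.2) and Lemma 1, this yields
$$\Pr{}^*\Big(\max_{k\le n}\Big\|\sum_{i\le k}(\delta_{x_i}-P-B_i)\Big\|_{\mathscr S}>Cr_n(t)\Big)\le e^{-t}.\tag{4.1}$$
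A constant factor in the probability has been absorbed using $r_n(t+C)\le C'r_n(t)$.

*The whole sequence.* Carry out this construction independently on the blocks $\{2^N,\dots,2^{N+1}-1\}$, $N\ge0$. For an arbitrary $n$, let $2^M\le n<2^{M+1}$. Use (4.1) on block $N\le M$ with $t_N=t+M-N+1$. Then $\sum_Ne^{-t_N}\le e^{-t}$, and
$$\sum_{N\le M}r_{2^N}(t_N)\le C\big(\sqrt n\,a_n+n^{(d-1)/(2d)}\sqrt t+(Ln)^3t\big).$$
This is the required inequality.

We have constructed a joint law for the observations and the bridges on a product of Polish spaces. The independent uniform variable allows us to realize it on the original space, with the given observations [Skorohod (1976)]. The exceptional events in the finite-class estimate depend only on this joint law, and Lemma 1 applies on any space. ∎

## 5. Lower bounds

We test $B-Z_n$ against a signed mixture of indicators. The mixture is chosen from $B$ and oscillates on a scale slightly finer than the spacing of the observations.

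Averaging over rotations and dilations comes from Beck's Fourier method [Beck (1987)]. Nonlinear test functions whose linear part dominates go back to Halász (1981). They appear in a Gaussian setting in Wengiel (2026), for boxes. Test functions chosen from the bridge are also used by Huang, Lin, Wang and Pang (2026).

*Notation.* After enlarging $K$, fix a ball $\{|y-z_0|\le3r_0\}$ inside the open unit cube on which the density of $P$ is at least $1/K$. Let $\Theta$ be the compact set of triples $\theta=(z,O,r)$ with $|z-z_0|\le r_0$, $O$ orthogonal, and $r_0/2\le r\le r_0$. Let $\nu$ be the product of the uniform laws on the three factors. Write
$$\theta S=z+rOS,\qquad v_\theta(y)=r^{-d/2}v\big(O^{-1}(y-z)/r\big).$$
Inner products and $L^p$ norms of functions on $\mathbb R^d$ refer to Lebesgue measure. We put $\|h\|_{(d)}=\sum_{|\beta|\le d}\|\partial^\beta h\|_2$.

**DEFINITION.** Let $\lambda\ge4$ be an integer. A smooth function $v$ supported in $\{|y|\le3/2\}$ is a *$\lambda$-wave* with constant $C_1$ if $\int v=0$, $\|v\|_2=1$, and
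$$\|\partial^\beta v\|_2\le C_1\lambda^{|\beta|}\quad(|\beta|\le d),\qquad|\langle v,h\rangle|\le C_1\lambda^{-d}\|h\|_{(d)}\quad\text{for all smooth }h.\tag{5.1}$$

In the next two lemmas $v$ is such a wave, and constants depend only on $d$, $r_0$ and $C_1$. Put $\rho(\theta,\theta')=\langle v_\theta,v_{\theta'}\rangle$. Double integrals of $\rho$ are taken with respect to $\nu\otimes\nu$.

**LEMMA 6.** *For $h\in L^2$, $y\in\mathbb R^d$ and $|\beta|\le d$,*
$$\int\langle h,v_\theta\rangle^2d\nu\le C\lambda^{-d}\|h\|_2^2,\qquad\int|\partial^\beta v_\theta(y)|^2d\nu\le C\lambda^{2|\beta|}.$$
*In particular,*
$$\iint\rho^2\le C\lambda^{-d},\qquad\Big\|\int w(\theta)v_\theta\,d\nu\Big\|_2^2\le C\lambda^{-d}\int w^2d\nu .\tag{5.2}$$

PROOF. The second inequality follows from (5.1) by integrating in $z$.

For the first, extend the integral in $z$ to $\mathbb R^d$ and use Plancherel's theorem. It then suffices to bound the average of $|\hat v(rO^{-1}\xi)|^2$ over $(O,r)$ by $C\lambda^{-d}$, uniformly in $\xi$.

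If $|\xi|\le1$, apply (5.1) to a sine or cosine multiplied by a fixed cutoff. This gives $|\hat v(rO^{-1}\xi)|\le C\lambda^{-d}$.

If $|\xi|>1$, the vector $rO^{-1}\xi$ has density at most $C|\xi|^{-d}$ and norm at most $|\xi|$. The average is therefore at most
$$C|\xi|^{-d}\int_{|\xi'|\le|\xi|}|\hat v(\xi')|^2d\xi'\le C|\xi|^{-d}\min\big(1,(|\xi|/\lambda)^{2d}\big)\le C\lambda^{-d}.$$
Here we used $\|v\|_2=1$, and (5.1) with $h$ the part of $v$ having frequencies at most $|\xi|$.

Finally, (5.2) follows by taking $h=v_{\theta'}$ and by duality. ∎

Divide the unit cube into $\lambda^d$ cubes $Q$ of side $1/\lambda$. Call an $n$-tuple of points of the unit cube *spread* if its counts $N_Q$ satisfy $\sum_QN_Q^2\le3n$. Let $g$ denote a standard normal variable.

**LEMMA 7 (A test function).** *There are $\varepsilon_0,C_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $1\le n\le\varepsilon^4\lambda^d$. Let $F$ be an odd continuous function with $b=\mathbb E\,gF(g)>0$, such that*
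$$\mathbb E\big(F(g)-bg\big)^2\iint|\rho|^3\le\varepsilon^2b^2\lambda^{-d},\qquad\mathbb E\,g^2F(g)^2\le\varepsilon^2b^2\lambda^d.\tag{5.3}$$
*Let $X$ be a continuous centered Gaussian process on $\Theta$ with covariance $\rho$. Let $Y$ be an independent random element of $C(\Theta)$.*

*Then, with probability at least $1-e^{-n/2}$, there is $w\in C(\Theta)$ such that*
$$\sup|w|\le\sup|F|,\qquad\int|w|\,d\nu\le10\,\mathbb E|F(g)|,\tag{5.4}$$
*such that $\int w(X+Y)\,d\nu>b/4$, and such that $u=\int w(\theta)v_\theta\,d\nu$ satisfies*
$$n^{-1/2}\sum_{i\le n}|u(y_i)|\le C_0\varepsilon b\qquad\text{for every spread }(y_1,\dots,y_n).\tag{5.5}$$

PROOF. The event in question says that $X+Y$ belongs to a union of open half-spaces of $C(\Theta)$, so it is measurable. By conditioning we may take $Y$ deterministic.

First try $w=F(X)$. Put $R(x)=F(x)-bx$, and split $u=u_1+u_2$, where
$$u_1=b\int X(\theta)v_\theta\,d\nu,\qquad u_2=\int R(X(\theta))v_\theta\,d\nu .$$
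We use two standard facts. First, if the Hermite expansion of a function $G$ contains only degrees $\ge m$, then
$$\big|\mathbb E\,G(X(\theta))G(X(\theta'))\big|\le|\rho(\theta,\theta')|^m\,\mathbb E\,G(g)^2.\tag{5.6}$$
Second, the rescaled Sobolev inequality gives, for smooth $h$ and $p=2,4$,
$$\sum_Q\sup_Q|h|^p\le C\lambda^d\sum_{|\beta|\le d}\lambda^{-p|\beta|}\int_{[0,1]^d}|\partial^\beta h|^p.\tag{5.7}$$

*The linear part.* By Lemma 6, $\partial^\beta u_1(y)$ is centered Gaussian with variance
$$b^2\Big\|\int\partial^\beta v_\theta(y)\,v_\theta\,d\nu\Big\|_2^2\le Cb^2\lambda^{2|\beta|-d}.$$
Hence (5.7) gives $\mathbb E\sum_Q\sup_Qu_1^4\le Cb^4\lambda^{-d}$.

*The nonlinear part.* The function $R$ is odd and $\mathbb E\,gR(g)=0$, so (5.6) applies with $m=3$. Thus
$$\mathbb E\|\partial^\beta u_2\|_2^2\le C\lambda^{2|\beta|}\,\mathbb ER(g)^2\iint|\rho|^3\le C\varepsilon^2b^2\lambda^{2|\beta|-d}.$$
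Hence $\mathbb E\sum_Q\sup_Qu_2^2\le C\varepsilon^2b^2$.

*The correlation with $X$.* The variable $\int XF(X)\,d\nu$ has mean $b$. The function $xF(x)-b$ is even and centered, so (5.6) applies with $m=2$. By (5.2) and (5.3), the variance is at most $C\varepsilon^2b^2$.

Let $\mathcal A\subset C(\Theta)$ be the set of paths for which $w=F(X)$ satisfies (5.4) and
$$\int wX\,d\nu\ge\frac b2,\qquad\sum_Q\sup_Qu_1^4\le C'b^4\lambda^{-d},\qquad\sum_Q\sup_Qu_2^2\le C'\varepsilon^2b^2 .$$
For $C'$ large and $\varepsilon_0\le1$ small, the inequalities of Markov and Chebyshev give $\Pr(X\in\mathcal A)\ge1/2$.

On $\mathcal A$ we have $\|u\|_2\le\|u_1\|_4+\|u_2\|_2\le Cb\lambda^{-d/2}$. For a spread tuple, $\sum N_Q^{4/3}\le\sum N_Q^2\le3n$. Hölder's inequality therefore gives
$$\sum_i|u(y_i)|\le Cn^{3/4}b\lambda^{-d/4}+Cn^{1/2}\varepsilon b\le C_0\sqrt n\,\varepsilon b.$$
So (5.5) holds on $\mathcal A$.

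*From probability $1/2$ to $1-e^{-n/2}$.* The set $\mathcal A$ is symmetric and $F$ is odd. Hence
$$\mathcal A'=\mathcal A\cap\Big\{\int F(X)Y\,d\nu\ge0\Big\}$$
has probability at least $1/4>\Phi(-1)$, where $\Phi$ is the normal distribution function.

By the Gaussian isoperimetric inequality [Borell (1975)], adding $s$ times the Cameron–Martin unit ball to a set of probability at least $\Phi(a)$ gives a set of probability at least $\Phi(a+s)$. Here that ball consists of the functions $\theta\mapsto\langle h,v_\theta\rangle$ with $\|h\|_2\le1$. So with probability at least $\Phi(\sqrt n)\ge1-e^{-n/2}$,
$$X(\theta)=X'(\theta)+\langle h,v_\theta\rangle,\qquad X'\in\mathcal A',\quad\|h\|_2\le1+\sqrt n.$$
Take $w=F(X')$. Then (5.4) and (5.5) hold, and
$$\int w(X+Y)\,d\nu\ge\frac b2-\|h\|_2\|u\|_2\ge\frac b2-C\varepsilon^2b>\frac b4$$
if $\varepsilon_0$ is small. ∎

PROOF OF THEOREM 2. We may assume that $n$ is large. Put $\Delta=\|Z_n-B\|_{\mathscr S}$.

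*Mixtures of indicators.* Fix a nonzero smooth function $\Psi$ supported in $(-1,1)$, and let $\psi=\Psi^{(d)}$. For a smooth function $\chi$ from the unit sphere to $[0,1]$, define in polar coordinates
$$f^\chi(s\omega)=\psi\big(\lambda(s-1)-\chi(\omega)\big),\qquad S(t,\chi)=\Big\{s\omega:0\le s\le1+\frac{t+\chi(\omega)}\lambda\Big\}.$$
Then
$$f^\chi_\theta=-r^{-d/2}\int_{-1}^1\psi'(t)\,1_{\theta S(t,\chi)}\,dt.$$

For each $n$ we shall use finitely many $\chi$, chosen so that all the sets $\theta S(t,\chi)$ belong to $\mathscr S$. Define $B(f^\chi_\theta)$ by the same integral, with $B(\theta S(t,\chi))$ in place of the indicator. These variables are jointly Gaussian with covariance $\operatorname{Cov}_P$, and they are continuous in $\theta$. A linear relation among the $f^\chi$ therefore holds for the $B(f^\chi_\theta)$ almost surely, simultaneously for all $\theta$. We extend $B$ linearly. Clearly
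$$|(B-Z_n)(f^\chi_\theta)|\le C\Delta.\tag{5.8}$$

Integrating by parts $d$ times in $s$ gives
$$\langle f^\chi,h\rangle=(-\lambda)^{-d}\iint\Psi\big(\lambda(s-1)-\chi(\omega)\big)\,\partial_s^d\big(s^{d-1}h(s\omega)\big)\,ds\,d\omega.\tag{5.9}$$
In particular $\int f^\chi=0$.

*The common step.* In each case below, $v$ will be a linear combination of the $f^\chi$, and a $\lambda$-wave whose constant depends only on $d$. Fix $\varepsilon\le\varepsilon_0$ with $K\varepsilon^4\le1$ and $C_0\varepsilon\le1/(8\sqrt K)$. Take
$$\lambda=\big\lceil(n/\varepsilon^4)^{1/d}\big\rceil.$$

We first show that the sample is spread outside probability $C\exp(-cn^{1/3})$. Since $nP(Q)\le1$, we have $\mathbb E\sum N_Q^2\le2n$. With $m=\lceil n^{1/3}\rceil$,
$$\Pr(\max_QN_Q\ge m)\le\sum_Q\frac{(nP(Q))^m}{m!}\le\frac n{m!}.$$
Moving one observation changes $\sum_Q\min(N_Q,m)^2$ by at most $2m$. By the bounded differences inequality, this sum exceeds $3n$ with probability at most $\exp(-n/(2m^2))$. This proves the claim.

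Next, every linear combination $f$ of the $v_\theta$ has integral zero and is supported in the ball where the density is at least $1/K$. Therefore
$$\operatorname{Var}_Pf=\min_{a\in\mathbb R}P(f-a)^2\ge\|f\|_2^2/K.$$
So the covariance of $\theta\mapsto\sqrt K\,B(v_\theta)$ is $\rho$ plus a smooth positive semidefinite kernel. It follows that
$$\theta\mapsto\sqrt K\big(B(v_\theta)+\sqrt n\,P(v_\theta)\big)$$
has the law of $X+Y$, with $X$ and $Y$ as in Lemma 7.

Let $F$ satisfy (5.3). Intersect the event of Lemma 7 with the event that the sample is spread. This requires no assumption on the dependence between $B$ and the sample. Outside probability $C\exp(-cn^{1/3})$, we obtain a function $w$ satisfying (5.4) and
$$\int w(\theta)\,(B-Z_n)(v_\theta)\,d\nu\ge\frac b{4\sqrt K}-C_0\varepsilon b\ge\frac b{8\sqrt K}.\tag{5.10}$$

*Balls.* Take $\chi=0$ and $v=f^0/\|f^0\|_2$. We have $\|f^0\|_2^2\asymp1/\lambda$ and $|\partial^\beta f^0|\le C\lambda^{|\beta|}$. Both $f^0$ and the integrand of (5.9) are supported in a shell of volume $O(1/\lambda)$. By (5.9) and the Cauchy–Schwarz inequality, $v$ is a $\lambda$-wave.

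Put $\delta=|z-z'|+|r-r'|$. We claim that
$$|\rho(\theta,\theta')|\le C(\lambda\delta)^{-1/2}.\tag{5.11}$$
This is trivial if $\lambda\delta\le4$, so suppose $\lambda\delta>4$. The function $v_\theta$ is bounded by $C\sqrt\lambda$ and supported in the shell $\big||y-z|-r\big|\le r/\lambda$. If the two shells meet, then $|r-r'|\le|z-z'|+2/\lambda$, and so $|z-z'|\ge\delta/4$.

On their intersection, the affine function $|y-z|^2-|y-z'|^2$ is within $C/\lambda$ of $r^2-r'^2$. The intersection therefore lies in a slab of width $C/(\lambda\delta)$. A slab of width $\tau$ cuts area at most $C\sqrt\tau$ from a sphere of radius comparable to $r_0$. So the intersection has volume at most $C\lambda^{-1}(\lambda\delta)^{-1/2}$, which proves (5.11).

We now use the fact that balls have $d+1$ parameters. Let $\gamma=1/(2d+2)$. The set $\{\delta\le\lambda^{\gamma-1}\}$ has $\nu\otimes\nu$ measure at most
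$$C\lambda^{(\gamma-1)(d+1)}=C\lambda^{-d-1/2}.$$
On its complement, $|\rho|\le C\lambda^{-\gamma/2}$. With (5.2) this gives
$$\iint|\rho|^3\le C\lambda^{-d-\gamma/2}.$$

Choose
$$b^2=\frac\gamma4\log\lambda,\qquad F(x)=e^{-b^2/2}\sinh(bx).$$
Then $\mathbb E\,gF(g)=b$ and $\mathbb E|F(g)|\le1$. Moreover,
$$\mathbb E(F(g)-bg)^2\le\mathbb EF(g)^2\le e^{b^2}=\lambda^{\gamma/4},\qquad\mathbb E\,g^2F(g)^2\le(1+4b^2)\lambda^{\gamma/4}.$$
So (5.3) holds for large $n$. By (5.4) and (5.8), the left side of (5.10) is at most $C\sqrt\lambda\,\Delta$. Hence
$$\Delta\ge c\sqrt{\frac{\log\lambda}\lambda}\ge c'n^{-1/(2d)}\sqrt{Ln}.$$

*Smooth boundaries.* Let $\ell=D\lambda^{-1/\alpha}$, where $D\ge1$ is a constant to be chosen. Since $\alpha>1$, we have $1/\lambda\le\ell\le1$ for large $n$. Choose $M\ge c\ell^{1-d}$ points $\omega_k$ of the unit sphere at mutual distances at least $2\ell$.

Fix a smooth radial function $\chi_*:\mathbb R^d\to[0,1]$, equal to $1$ on $\{|y|\le1/2\}$ and supported in $\{|y|<1\}$. Put
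$$\chi_k(\omega)=\chi_*\big((\omega-\omega_k)/\ell\big),\qquad\chi_\Lambda=\sum_{k\in\Lambda}\chi_k\quad\text{for }\Lambda\subset\{1,\dots,M\}.$$
The $\chi_k$ have disjoint supports. Thus $\chi_\Lambda$ and its rotations have $C^\alpha$ norm at most $C\ell^{-\alpha}=CD^{-\alpha}\lambda$. The set $\theta S(t,\chi_\Lambda)$ has radial function
$$r\Big(1+\frac t\lambda\Big)\Big(1+\frac{\chi_\Lambda\circ O^{-1}}{\lambda+t}\Big).$$
It therefore belongs to $\mathscr R(\alpha,\kappa)$ once $D$ is large.

Put $f_k=f^{\chi_k}-f^0$ and $v=f_1/\|f_1\|_2$. Both $f_1$ and the corresponding difference of integrands in (5.9) are supported in a set of volume at most $C\ell^{d-1}/\lambda$. Integrating over the directions where $\chi_1=1$ shows that $\|f_1\|_2^2\asymp\ell^{d-1}/\lambda$. Also $|\partial^\beta f_1|\le C\lambda^{|\beta|}$, because $1/\ell\le\lambda$. By (5.9), $v$ is a $\lambda$-wave with a constant depending only on $d$.

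Disjointness of the supports gives
$$\sum_{k\in\Lambda}f_k-\sum_{k\notin\Lambda}f_k=f^{\chi_\Lambda}-f^{\chi_{\Lambda^c}}.$$
For each $\theta$, choose $\Lambda$ according to the signs of $(B-Z_n)((f_k)_\theta)$. Then (5.8) yields
$$\sum_k\big|(B-Z_n)((f_k)_\theta)\big|\le C\Delta.$$
Each $f_k$ is a rotation of $f_1$. Integrating in $\theta$ and using the invariance of Haar measure, we obtain
$$M\|f_1\|_2\int|(B-Z_n)(v_\theta)|\,d\nu\le C\Delta.\tag{5.12}$$

Take $F(x)=\max(-T,\min(x,T))$. As $T\to\infty$, we have $b\to1$ and $\mathbb E(F(g)-bg)^2\to0$. Since $\iint|\rho|^3\le\iint\rho^2\le C\lambda^{-d}$, a fixed large $T$ ensures (5.3) for all large $n$. Now $|w|\le T$, so (5.10) bounds the integral in (5.12) below by a positive constant. Therefore
$$\Delta\ge c\,\ell^{-(d-1)/2}\lambda^{-1/2}\ge c'n^{-(1-\zeta)/(2d)},\qquad\zeta=\frac{d-1}\alpha.$$

*Convex sets.* Let $d=2$. A closed curve with positive radial function $R$ bounds a convex set if $R^2+2R'^2-RR''>0$. So for small $\kappa$, every member of $\mathscr R(2,\kappa)$ is convex. The preceding case, with $\zeta=1/2$, gives $\Delta\ge cn^{-1/8}$. ∎
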